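\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\LARGE\bf Exact Model-Free Asymmetric Bipartite Consensus for Stable Nonlinear Multi-Agent Systems against DoS Attacks with Any Prescribed Delivery Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter concerns asymmetric bipartite consensus of unknown nonlinear multi-input multi-output agents that measure only their neighborhood errors, over channels subject to denial-of-service (DoS) attacks. The reference is constant, and the signed digraph is structurally balanced and rooted at the leader. Each agent is exponentially input-to-output stable about every constant input, and its steady-state map attains the target with a Jacobian of full row rank. We design a distributed switching protocol that uses no model, control direction or graph data. With noise-free measurements it drives the consensus error to zero, whereas earlier results for this problem give boundedness. Under Bernoulli attacks with positive delivery probabilities the convergence is almost surely exponential. For any prescribed function $\psi(k)\to\infty$, the protocol can be set to withstand every attack that eventually delivers at least $\psi(k)$ of the first $k$ packets on each channel. We then prove that no deterministic protocol handles this class of agents under all attacks with infinitely many deliveries. A second protocol does handle all such attacks when the inputs are unconstrained and an unknown constant matrix decouples each steady-state map with gains bounded away from zero.
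\end{abstract}

\section{INTRODUCTION}

In a multi-agent system (MAS) with cooperative and antagonistic links, the natural form of agreement is bipartite consensus \cite{altafini}. In its asymmetric version the two groups settle at different multiples of a common value \cite{guo}. When the agents have no usable model, the controller must work from data. Model-free adaptive control does so, and it gives exact tracking of a constant reference for scalar agents with a known control direction and reliable communication \cite{bu}.

Denial-of-service (DoS) attacks remove part of the data \cite{depersis,ma}. Zhang, Wang, Zhao and Zuo \cite{source} posed the asymmetric bipartite problem for unknown multi-input multi-output (MIMO) agents whose neighborhood errors are jammed channel by channel. Their main result, \cite[Theorem~2]{source}, states that the consensus error is bounded under Bernoulli attacks. It assumes that the ratios of the agents' input increments are bounded, and its proof takes the increments themselves to be bounded. Both conditions concern closed-loop signals. Later papers treat event triggering \cite{event} and bounded false data injection \cite{fdi} under constraints on attack frequency and duration. They keep the ratio condition and again conclude boundedness. The two-layer scheme of \cite{gong} gives ultimate boundedness, with a moving leader, for scalar agents of known control direction that also measure their own outputs. We know of no earlier proof that the MIMO consensus error can be made to vanish with only the measurements of \cite{source}.

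This letter makes three contributions, all for a constant reference and a balanced digraph rooted at the leader. First, we replace boundedness by convergence (Theorem~\ref{thm:main}). The agents are exponentially stable, of unknown order, and each target is a regular steady-state output. No condition is put on closed-loop signals or control directions, and the attack need only respect a prescribed delivery rate, which may be arbitrarily slow. The error tends to zero without noise, and is ultimately proportional to a known noise bound otherwise. Second, we show that for this class no deterministic protocol can do without a prescribed rate (Theorem~\ref{thm:imp}). Third, for unconstrained agents with a fixed but unknown decoupling direction, infinitely many noise-free deliveries per channel suffice (Theorem~\ref{thm:free}). These theorems establish what is achievable. Their constants are very large, and we claim no practical transient performance.

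Several ingredients are classical. Searching a dense list of controllers under a performance test goes back to \cite{martensson,fu}. It was applied to unknown stable linear plants in \cite{miller}, and a decentralized version for a given family of linear models appears in \cite{aghdam}. Low-gain integral control is due to \cite{davison}; the projected discrete-time nonlinear form is studied in \cite{simpson}. Weighted maximum norms are the standard tool for asynchronous iterations \cite{bertsekas}. Rapidly growing ranges on which several adaptive gains are simultaneously correct are familiar from designs with multiple unknown control directions \cite{huang}. The difficulty here is that an agent cannot tell its own failure from a neighbor's, cannot announce a switch, and may wait arbitrarily long for data. We overcome it with an estimate for networks in which only some agents are correctly tuned, together with a count of false alarms.

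\section{Preliminaries and Problem Formulation}

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $\|\cdot\|_1$ is the sum norm. The vector of ones is $\mathbf 1$. The map $\mathrm{sat}_b$ clips each component to $[-b,b]$. Time intervals consist of integers, and time starts at $k=0$. The followers form the set $\mathscr V=\{1,\dots,N\}=\mathscr V_1\cup\mathscr V_2$. The weight of the edge from $j$ to $i$ is $a_{ij}$, with $a_{ii}=0$, and $g_i$ is the pinning gain from the leader. For given $m,n>0$, put $s_i=m$ on $\mathscr V_1$ and $s_i=-n$ on $\mathscr V_2$.

Follower $i$ is an unknown system
\begin{equation}\label{eq:plant}
\chi_i(k+1)=f_i(\chi_i(k),u_i(k)),\quad y_i(k)=o_i(\chi_i(k)),
\end{equation}
with a state of unknown dimension, output $y_i\in\mathbb R^p$ and input $u_i\in U_i$. The admissible set $U_i\subset\mathbb R^q$ is open, nonempty and known to agent $i$. It may be all of $\mathbb R^q$. The model of \cite{source} is the case $\chi_i=y_i$.

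\begin{definition}[\cite{source}]
For a reference $y_d\in\mathbb R^p$, let $e_i=y_i/s_i-y_d$. Asymmetric bipartite consensus means
\begin{equation}\label{eq:goal}
\lim_{k\to\infty}e_i(k)=0,\qquad i\in\mathscr V.
\end{equation}
\end{definition}

\begin{assumption}\label{a:graph}
For all $i,j$, $a_{ij}s_is_j\ge0$ and $g_is_i\ge0$. Every follower is reached from the leader by a directed path.
\end{assumption}

\begin{assumption}\label{a:stab}
There are maps $F_i:U_i\to\mathbb R^p$ and constants $\phi>0$, $\lambda\in(0,1)$ such that, for every admissible input sequence, every $v\in U_i$ and every $k$,
\begin{multline}\label{eq:iss}
\|y_i(k)-F_i(v)\|\le\phi\lambda^k(1+\|v\|)\\
+\phi\sum_{t<k}\lambda^{k-t}\|u_i(t)-v\|.
\end{multline}
The constants may depend on the initial states.
\end{assumption}

\begin{assumption}\label{a:reg}
For each $i$ there is $u_i^*\in U_i$ such that $F_i(u_i^*)=s_iy_d$, the map $F_i$ is $C^1$ near $u_i^*$, and $F_i'(u_i^*)$ has rank $p$.
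\end{assumption}

None of $F_i,\phi,\lambda,u_i^*$ is known. By \eqref{eq:iss}, $u_i(k)\to v\in U_i$ implies $y_i(k)\to F_i(v)$. Applying \eqref{eq:iss} to constant inputs then shows that the steady-state map $F_i$ is Lipschitz. The next lemma relates the assumptions to familiar ones; the index $i$ is omitted.

\begin{lemma}\label{lem:plants}
(a) Let the state remain in a set $X$, with $f$ Lipschitz on $X\times U$ and $o$ Lipschitz on $X$. Suppose that each $v\in U$ has an equilibrium $\bar\chi(v)\in X$, and that there is an integer $t^*\ge1$ such that holding any $v$ for $t^*$ steps at least halves the distance to $\bar\chi(v)$, from every state in $X$. Then Assumption~\ref{a:stab} holds.

(b) Let $y(k+1)=f(y(k),u(k))$ with $f\in C^1(\mathbb R^p\times\mathbb R^q)$. Suppose that the generalized Lipschitz condition of \cite{source} holds on all trajectories, that is,
\[
\|f(f(y,u),u')-f(y,u)\|\le\phi\|u'-u\|\quad(u'\ne u).
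\]
Suppose also that $y^*=sy_d$ is an equilibrium for some $u^*\in U$, and that $f_u(y^*,u^*)$ has rank $p$. Then $f$ does not depend on $y$, and Assumptions~\ref{a:stab} and~\ref{a:reg} hold.
\end{lemma}

\begin{proof}
(a) Put $d(k)=\|\chi(k)-\bar\chi(v)\|$. Comparison with the trajectory that holds $v$ from time $k$ gives
\[
d(k+j)\le Cd(k)+C\sum_{t=k}^{k+j-1}\|u(t)-v\|,\quad 0\le j\le t^*,
\]
and for $j=t^*$ the first $C$ can be replaced by $1/2$. Iterating, with $\lambda=2^{-1/t^*}$ and a larger $C$, we get
\[
d(k)\le C\lambda^kd(0)+C\sum_{t<k}\lambda^{k-t}\|u(t)-v\|.
\]
Applied to the equilibrium trajectory of another input, with $k\to\infty$, this shows that $\bar\chi$ is Lipschitz. Hence $d(0)\le C(1+\|v\|)$, and \eqref{eq:iss} holds with $F=o\circ\bar\chi$.

(b) Letting $u'\to u$ gives $f(f(y,u),u)=f(y,u)$. Put $\Pi(y,u)=f_y(f(y,u),u)$. Differentiation in $y$ gives $\Pi f_y=f_y$. Evaluating this identity at the fixed point $f(y,u)$ gives $\Pi^2=\Pi$. So the rank of $\Pi$ equals its trace, and is constant by continuity. Differentiation in $u$ at $(y^*,u^*)$ gives $\Pi f_u=0$, so $\Pi(y^*,u^*)=0$. Thus $\Pi\equiv0$ and $f_y\equiv0$. Now $y(k+1)=F(u(k))$ with $F$ Lipschitz and $C^1$, and both assumptions follow.
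\end{proof}

\begin{remark}
Part (a) covers all stable linear agents, including delayed and non-minimum-phase ones, and all Lipschitz agents that are uniform contractions in the state. Part (b) shows that the agents of \cite{source} are covered whenever the target is a regular equilibrium. Assumption~\ref{a:reg} is not made in \cite{source}. Some such condition is needed for \eqref{eq:goal}, since a constant $f_i$ satisfies the plant assumptions of that paper. Corollary~\ref{cor:iff} shows how close it is to being necessary.
\end{remark}

Under the sign conditions of Assumption~\ref{a:graph}, the neighborhood error of \cite{source} can be written as
\begin{equation}\label{eq:xi}
\xi_i=\sum_ja_{ij}\Big(y_j-\frac{s_j}{s_i}y_i\Big)+g_i\Big(y_d-\frac{y_i}{s_i}\Big).
\end{equation}

\begin{lemma}\label{lem:graph}
Under Assumption~\ref{a:graph} there are $\pi_i>0$, $D_i\ne0$ and a nonnegative matrix $P$ with row sums at most $\rho<1$ such that, with $x_i=e_i/\pi_i$,
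\begin{equation}\label{eq:norm}
\xi_i=D_i\Big(\sum_jP_{ij}x_j-x_i\Big).
\end{equation}
In particular, \eqref{eq:goal} holds if and only if all $\xi_i(k)\to0$.
\end{lemma}

\begin{proof}
Let $d_i=g_i+\sum_ja_{ij}s_j$. Its nonzero terms have the sign of $s_i$, and there is at least one. With $W_{ij}=a_{ij}s_j/d_i\ge0$ we have $\xi_i=d_i(\sum_jW_{ij}e_j-e_i)$. The matrix $W$ is substochastic, and from every index a chain of positive entries leads to a row with sum below one. So its spectral radius is below one, and $\pi=(I-W)^{-1}\mathbf 1\ge\mathbf 1$. Take $P_{ij}=W_{ij}\pi_j/\pi_i$ and $D_i=d_i\pi_i$. Row $i$ of $P$ sums to $1-1/\pi_i$. The last claim holds because $I-P$ is invertible.
\end{proof}

The only measurement available to agent $i$ is
\begin{equation}\label{eq:dos}
\bar\xi_i(k)=H_i(k)\big(\xi_i(k)+w_i(k)\big),\qquad\|w_i(k)\|\le\nu,
\end{equation}
where $H_i=\mathrm{diag}(h_{i,1},\dots,h_{i,p})$ and $h_{i,r}\in\{0,1\}$. Channel $(i,r)$ is \emph{delivered} at time $k$ if $h_{i,r}(k)=1$. The signal $w_i$ represents noise or injected data, and $\nu\ge0$ is known. The model of \cite{source} has $\nu=0$. The attacker may know everything about the system and its state.

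To measure the attack, the designer fixes integers $0=k_0<k_1<\cdots$. The intervals $[k_j,k_{j+1})$ are called \emph{frames}, and
\[
\theta(k)=\max\{j:k_j\le k\}.
\]
Let $T_0=0$, and let $T_{l+1}$ be the least $k_j>T_l$ such that every channel is delivered at least once in $[T_l,k_j)$. The intervals $[T_l,T_{l+1})$ are called \emph{rounds}. With $R(k)=\max\{l:T_l\le k\}$,
\begin{equation}\label{eq:R}
R(k)\le\theta(k)\le k,\qquad 0\le R(k+1)-R(k)\le1.
\end{equation}

\begin{assumption}\label{a:dos}
All $T_l$ are finite, and there is an unknown $\Gamma\ge1$ with $\theta(T_l)\le\Gamma l$ for all $l$.
\end{assumption}

Since $k<T_{R(k)+1}$, this assumption gives
\begin{equation}\label{eq:Gamma}
\theta(k)\le\Gamma\,(R(k)+1).
\end{equation}

\begin{lemma}\label{lem:attacks}
(a) Let $k_j=j$. Assumption~\ref{a:dos} holds almost surely if, conditionally on the past, each channel is delivered with probability at least some $\bar h>0$.

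(b) Let $k_j=j$. Assumption~\ref{a:dos} holds if the number of instants in $[0,k)$ at which some channel is jammed is at most $C+\vartheta k$ for all $k$, with $\vartheta<1$.

(c) Let $\psi(k)\to\infty$, and choose the frames so that $\psi(k_{j+1})>k_j$. Assumption~\ref{a:dos} holds if, for all large $k$, every channel is delivered at least $\psi(k)$ times in $[0,k)$.
\end{lemma}

\begin{proof}
(a) Given the past at its start, a round lasts more than $t$ steps with probability at most $Np(1-\bar h)^t$. Hence $\mathbf E\exp(\epsilon T_l)\le C^l$ for some $\epsilon,C>0$. Markov's inequality and the Borel--Cantelli lemma give $T_l=O(l)$ almost surely.

(b) Each instant without jamming ends a round, so $R(k)\ge(1-\vartheta)k-C$.

(c) A channel is delivered at most $k_j$ times before $k_j$. So every sufficiently late frame contains a delivery on every channel, and eventually each round is one frame.
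\end{proof}

\section{Switching Algorithm Design}

Each agent runs a saturated integrator in one of countably many affine coordinate systems. A \emph{chart} for agent $i$ is a triple $(\bar u,B,b)\in\mathbb Q^q\times\mathbb Q^{q\times p}\times\mathbb Q_{>0}$ such that $\bar u+Bz\in U_i$ whenever $\|z\|\le b$. Agent $i$ lists all its charts with indices $j=0,1,\dots$. By repeating entries, it arranges that the inputs of chart $j$ have norm at most $\Lambda_i+j$, for some constant $\Lambda_i\ge1$.

At \emph{level} $\ell\ge1$, agent $i$ uses the chart whose index is the exponent of the $i$th prime in $\ell$. With $\Lambda=\max_i\Lambda_i$, this gives two properties.
\begin{itemize}
\item[(L1)] Every input used at level $\ell$ has norm at most $\Lambda\ell$.
\item[(L2)] Every choice of one chart for each agent occurs at infinitely many levels.
\end{itemize}

Agent $i$ keeps an alarm counter $\alpha_i$, a restart time $\tau_i$ and an integrator state $z_i\in\mathbb R^p$. Initially $\alpha_i=1$, $\tau_i=0$ and $z_i=0$. Its level at time $k$ is the integer $\ell\ge1$ with $\ell!\le\alpha_i(k)<(\ell+1)!$. With the chart $(\bar u,B,b)$ of that level, it applies
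\begin{equation}\label{eq:u}
u_i(k)=\bar u+Bz_i(k).
\end{equation}
It then forms the tolerance $\varepsilon(t)=e^{\tau_i(k)-\theta(t)/\ell!}+\ell!\,\nu$ and tests whether
\begin{equation}\label{eq:test}
\begin{aligned}
\|\bar\xi_i(k)\|&\le\varepsilon(k),\\
\|u_i(k)-u_i(t)\|&\le\varepsilon(t)\quad\text{for all }t\in[\tau_i(k),k].
\end{aligned}
\end{equation}
If the test is passed, $\alpha_i$ and $\tau_i$ are unchanged. Otherwise the agent raises an \emph{alarm} and sets
\begin{equation}\label{eq:alarm}
\alpha_i(k+1)=\alpha_i(k)+1,\qquad\tau_i(k+1)=k+1.
\end{equation}
Finally, with $b^+$ the radius of the chart in force at time $k+1$,
\begin{equation}\label{eq:z}
z_i(k+1)=\mathrm{sat}_{b^+}\big(z_i(k)+\bar\xi_i(k)\big).
\end{equation}

\begin{remark}
Agent $i$ uses its label, $U_i$, $\nu$, the frames and the time index. It does not use $N$, $m$, $n$, its group, its own output or $H_i(k)$. Alarms are not communicated. The second line of \eqref{eq:test} needs no stored history: it asks whether $u_i(k)$ lies in an intersection of boxes, which can be updated recursively.
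\end{remark}

Our main result is as follows.

\begin{theorem}\label{thm:main}
Given Assumptions~\ref{a:graph}--\ref{a:dos}, let the MAS \eqref{eq:plant} with measurements \eqref{eq:dos} use the protocol \eqref{eq:u}--\eqref{eq:z}. Then only finitely many alarms occur, and there are positive constants $c,C_1,C_2,C_3$ such that, for all $i$ and $k$,
\begin{gather}
\|u_i(k)\|+\|y_i(k)\|\le C_3,\notag\\
\|e_i(k)\|\le C_1e^{-c\theta(k)}+C_2\nu.\label{eq:main}
\end{gather}
The constants $c,C_2,C_3$ are determined by the agents and their initial states, the graph, the targets, the lists of charts and $\Gamma$. They do not depend on $\nu$. The constant $C_1$ depends also on the time of the last alarm. If $\nu=0$, then \eqref{eq:goal} holds and each $u_i(k)$ converges in $U_i$.
\end{theorem}

The proof needs two lemmas. Put $G_i(u)=(F_i(u)/s_i-y_d)/\pi_i$. After enlarging $\phi$, \eqref{eq:iss} becomes
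\begin{multline}\label{eq:issx}
\|x_i(k)-G_i(v)\|\le\phi\lambda^k(1+\|v\|)\\
+\phi\sum_{t<k}\lambda^{k-t}\|u_i(t)-v\|.
\end{multline}

\begin{lemma}\label{lem:chart}
Under Assumptions~\ref{a:graph}--\ref{a:reg} there is $M>0$ with the following property. For all $\gamma,\delta\in(0,1)$, each agent has a chart $(\bar u,B,b)$ with $\|B\|\le M\gamma$ and a point $z^*$ with $\|z^*\|\le b$ such that, for $\|z\|\le b$,
\begin{equation}\label{eq:chart}
\|G_i(\bar u+Bz)-\zeta\|\le\delta\|\zeta\|,\quad\zeta:=\frac{\gamma}{D_i}(z-z^*).
\end{equation}
\end{lemma}

\begin{proof}
Let $J_i$ be a right inverse of $G_i'(u_i^*)$, and put $M=1+\max_i\|J_i\|/|D_i|$. Choose a rational $B$ so close to $\gamma J_i/D_i$ that $\|B\|\le M\gamma$ and
\[
\|I-(D_i/\gamma)G_i'(u)B\|<\delta
\]
at $u=u_i^*$. This inequality persists on a ball in $U_i$ centered at $u_i^*$. Choose a rational $b>0$ with $\|B\|b$ less than half its radius. Since $G_i(u_i^*)=0$, there is a rational $\bar u$ within half that radius of $u_i^*$ such that $\|(D_i/\gamma)G_i(\bar u)\|\le(1-\delta)b$. The map
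\[
\Xi(z)=z-(D_i/\gamma)G_i(\bar u+Bz)
\]
is $\delta$-Lipschitz on the cube $\|z\|\le b$ and maps it into itself. Let $z^*$ be its fixed point. Then $\|\Xi(z)-z^*\|\le\delta\|z-z^*\|$, which is \eqref{eq:chart}.
\end{proof}

Fix $\delta=(1-\rho)/6$. Fix $\gamma\in(0,1)$ so small that
\begin{equation}\label{eq:gamma}
2\phi M\gamma\max_i|D_i|\sum_{j\ge1}j\lambda^{j/2}\le\delta,
\end{equation}
and put $\kappa_0=\min\{\ln(1+\gamma\delta),\tfrac12\ln(1/\lambda)\}<1$. For each agent fix a chart from Lemma~\ref{lem:chart}, and call it the \emph{tuned chart}. These objects appear only in the analysis.

The next lemma bounds the whole network when each agent either uses its tuned chart or is seen to behave well. Nothing is assumed about the charts of agents of the second kind.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{a:graph}--\ref{a:reg} there is $C_0\ge2$, depending only on the agents, the graph, the targets and the tuned charts, with the following property. Let $0<\kappa\le\kappa_0$, $A\ge1$, $\bar\nu\ge\nu$, $0\le t_0\le t_1$, and
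\[
\omega(k)=Ae^{t_0-\kappa R(k)}+\bar\nu.
\]
Suppose that all inputs up to time $t_1$ have norm at most $A$, and that each agent $i$ is of one of two kinds.
\begin{itemize}
\item \emph{Tuned:} it uses its tuned chart throughout $[t_0,t_1]$.
\item \emph{Quiet:} $\|\bar\xi_i(k)\|\le\omega(k)$ and $\|u_i(t_1)-u_i(k)\|\le\omega(k)$ for all $k\in[t_0,t_1]$.
\end{itemize}
Then, for all $i$ and $t_0\le t\le k\le t_1$,
\begin{equation}\label{eq:key}
\begin{gathered}
\|e_i(k)\|\le C_0\omega(k),\qquad\|\bar\xi_i(k)\|\le C_0\omega(k),\\
\|u_i(k)-u_i(t)\|\le C_0\omega(t).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Below, $C$ denotes constants with the same dependence as $C_0$. By \eqref{eq:R}, for $t_0\le t\le k$,
\begin{equation}\label{eq:om1}
\omega(t_0)\ge A,\qquad\omega(k)\le\omega(t)\le\lambda^{-(k-t)/2}\omega(k).
\end{equation}
Suppose that some channel is not delivered strictly between $t$ and $k$. Then no round is contained in $[t+1,k)$, so $R(k)\le R(t)+1$ and
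\begin{equation}\label{eq:om2}
\omega(t)\le(1+\gamma\delta)\,\omega(k).
\end{equation}
In particular, $A\le2\omega(k)$ if some channel is not delivered in $[t_0,k)$.

Taking $v=u_i^*$ in \eqref{eq:issx} gives
\begin{equation}\label{eq:crude}
\|x_i(k)\|\le CA,\qquad k\le t_1.
\end{equation}
If $\|v\|\le A$, the first term of \eqref{eq:issx} and the terms with $t<t_0$ add up to at most $CA\lambda^{k-t_0}$. By \eqref{eq:om1}, for $k\in[t_0,t_1]$,
\begin{multline}\label{eq:local}
\|x_i(k)-G_i(v)\|\le C\omega(k)\\
+\phi\sum_{t=t_0}^{k-1}\lambda^{k-t}\|u_i(t)-v\|.
\end{multline}

For a tuned agent, define $\zeta_i(k)$ from $z_i(k)$ as in \eqref{eq:chart}. Let $Z$ be the maximum of $\|\zeta_i(k)\|/\omega(k)$ over tuned agents and $k\in[t_0,t_1]$, with $Z=0$ if there are none. Let $Y$ be the maximum of $Z$ and all $\|x_i(k)\|/\omega(k)$, $i\in\mathscr V$, $k\in[t_0,t_1]$. Both are finite. We show that $Y\le C$.

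\emph{Tuned agents.} By \eqref{eq:norm} and \eqref{eq:z},
\[
\|z_i(t+1)-z_i(t)\|\le\|\bar\xi_i(t)\|\le(2|D_i|Y+1)\omega(t)
\]
for $t\in[t_0,t_1)$. Hence
\[
\|u_i(k)-u_i(t)\|\le M\gamma(2|D_i|Y+1)(k-t)\omega(t).
\]
Insert this in \eqref{eq:local} with $v=u_i(k)$. By \eqref{eq:om1} and \eqref{eq:gamma}, $\|x_i(k)-G_i(u_i(k))\|\le(\delta Y+C)\omega(k)$. Together with \eqref{eq:chart}, this gives
\begin{equation}\label{eq:xz}
\|x_i(k)-\zeta_i(k)\|\le(2\delta Y+C)\omega(k).
\end{equation}

Fix a channel $(i,r)$ and $k\in[t_0,t_1]$. Suppose first that the channel is delivered in $[t_0,k)$, and let $t$ be the last such time. Then $\zeta_{i,r}(k)=\zeta_{i,r}(t+1)$. Clipping does not increase the distance to $z_r^*\in[-b,b]$. So, with the signals on the right taken at time $t$,
\begin{align*}
|\zeta_{i,r}(k)|&\le\Big|\zeta_{i,r}+\gamma\Big(\sum_jP_{ij}x_{j,r}-x_{i,r}\Big)\Big|+C\nu\\
&\le(1-\gamma)|\zeta_{i,r}|+\gamma\rho Y\omega(t)\\
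&\qquad+\gamma|x_{i,r}-\zeta_{i,r}|+C\nu\\
&\le\big[(1-\gamma)Z+\gamma(\rho+2\delta)Y+C\big]\omega(t).
\end{align*}
Since $(1-\gamma)Z+\gamma(\rho+2\delta)Y\le Y$, inequality \eqref{eq:om2} yields
\[
|\zeta_{i,r}(k)|\le\big[(1-\gamma)Z+\gamma(\rho+3\delta)Y+C\big]\omega(k).
\]
If there is no delivery in $[t_0,k)$, the same bound holds, because $\zeta_i$ ranges over a fixed cube and $\omega(k)\ge1/2$. Taking the maximum and solving for $Z$, we obtain
\[
Z\le(\rho+3\delta)Y+C.
\]
By \eqref{eq:xz}, every tuned agent satisfies
\[
\|x_i(k)\|\le\big((\rho+5\delta)Y+C\big)\omega(k).
\]

\emph{Quiet agents.} Take $v=u_i(t_1)$ in \eqref{eq:local}. By \eqref{eq:om1}, $\|x_i(k)-G_i(v)\|\le C\omega(k)$. Therefore
\[
\|x_i(k)-x_i(t)\|\le C\omega(t),\qquad t_0\le t\le k\le t_1.
\]
Let $t$ be the last delivery of channel $(i,r)$ in $[t_0,k)$, if there is one. Then $|\xi_{i,r}(t)|\le2\omega(t)$, and \eqref{eq:norm} gives $|x_{i,r}(t)|\le(\rho Y+C)\omega(t)$. By \eqref{eq:om2},
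\[
|x_{i,r}(k)|\le\big((\rho+\delta)Y+C\big)\omega(k).
\]
If there is no such delivery, this follows from \eqref{eq:crude} and $A\le2\omega(k)$.

Altogether $Y\le(\rho+5\delta)Y+C=(1-\delta)Y+C$, so $Y\le C$. The first line of \eqref{eq:key} follows from \eqref{eq:norm} and \eqref{eq:dos}. For a tuned agent, the second follows from
\[
u_i(k)-u_i(t)=(D_i/\gamma)B\big(\zeta_i(k)-\zeta_i(t)\big).
\]
For a quiet agent it follows from the triangle inequality.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}:} By (L2) there is a level $L$ at which every agent uses its tuned chart and which is so large that
\begin{equation}\label{eq:L}
\begin{gathered}
L\ge\max\{\Gamma,C_0\},\qquad 1/(L-1)!\le\kappa_0,\\
L>N\big(\ln(3C_0\Lambda L)+2\big).
\end{gathered}
\end{equation}
We claim that no agent ever passes level $L$.

Suppose otherwise, and let $K$ be the first time at which an alarm takes some agent to level $L+1$. All levels are at most $L$ on $[0,K]$. Call an alarm \emph{low} if the agent raising it has level below $L$. There are at most $N(L!-1)$ low alarms. Cutting $[0,K]$ just after each of them gives at most $NL!$ intervals.

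Let $[t_0,t_1]$ be one of these intervals, and assume for the moment that $t_1>t_0$. No low alarm occurs in $[t_0,t_1-1]$, and all levels are constant on $[t_0,t_1]$. Define $\omega$ with
\[
\kappa=1/(L-1)!,\qquad A=\Lambda L,\qquad\bar\nu=(L-1)!\,\nu.
\]
The inputs are bounded by $A$, by (L1). Agents at level $L$ are tuned. An agent at a lower level passes all its tests on $[t_0,t_1-1]$, and its restart time there is at most $t_0$. Since $R\le\theta$, its tolerance satisfies $\varepsilon(t)\le\omega(t)$, so it is quiet. Thus Lemma~\ref{lem:key} applies on $[t_0,t_1-1]$.

By \eqref{eq:Gamma} and \eqref{eq:L}, $R(t)\ge\theta(t)/L-1$ and
\[
C_0\omega(t)\le3C_0\Lambda L\,e^{t_0-\theta(t)/L!}+L!\,\nu.
\]
By \eqref{eq:key}, an agent at level $L$ therefore passes its test at any $k\in[t_0,t_1-1]$ for which
\[
\tau_i(k)\ge t_0+\ln(3C_0\Lambda L).
\]
After its $j$th alarm in the interval, it has $\tau_i\ge t_0+j$. Allowing one more alarm at $t_1$, it raises at most $\ln(3C_0\Lambda L)+2$ alarms in $[t_0,t_1]$. This bound also holds if $t_1=t_0$.

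Summing over the intervals and using \eqref{eq:L}, each agent raises fewer than $L\cdot L!$ alarms at level $L$ during $[0,K]$. Leaving level $L$ takes exactly $(L+1)!-L!=L\cdot L!$ alarms. This contradiction proves the claim.

It follows that there are finitely many alarms and that $\|u_i(k)\|\le\Lambda L$. Then \eqref{eq:iss} gives $C_3$. Let $t_0$ be the instant after the last alarm, or $0$ if there is none. On every interval $[t_0,t_1]$ all agents are quiet for $\kappa=1/L!$, $A=\Lambda L$ and $\bar\nu=L!\,\nu$. Lemma~\ref{lem:key} gives
\[
\|e_i(k)\|\le C_0\big(\Lambda Le^{t_0-R(k)/L!}+L!\,\nu\big),\qquad k\ge t_0.
\]
By \eqref{eq:Gamma}, this is \eqref{eq:main} with $c=1/(\Gamma L!)$ and $C_2=C_0L!$, after enlarging $C_1$ to cover $k<t_0$. If $\nu=0$, then \eqref{eq:test} makes $u_i(k)$ a Cauchy sequence in the image of the final chart, which is a compact subset of $U_i$. \hfill$\blacksquare$

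Lemma~\ref{lem:attacks} now gives the following consequences. By Lemma~\ref{lem:plants}(b), the first applies to the agents and attacks of \cite{source} whenever the targets are regular equilibria and the delivery probabilities are positive.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{a:graph}--\ref{a:reg} hold, with $\nu=0$.

(a) With $k_j=j$, the consensus error decays exponentially under the attacks of Lemma~\ref{lem:attacks}(b), and almost surely, with random constants, under those of Lemma~\ref{lem:attacks}(a).

(b) For every $\psi(k)\to\infty$, one choice of frames achieves \eqref{eq:goal} under all attacks that, for all large $k$, deliver every channel at least $\psi(k)$ times in $[0,k)$.
\end{corollary}

For smooth agents and almost every reference, the protocol succeeds whenever any convergent input does.

\begin{corollary}\label{cor:iff}
Let Assumptions~\ref{a:graph}, \ref{a:stab} and~\ref{a:dos} hold, with $\nu=0$ and each $F_i$ of class $C^\infty$. For Lebesgue-almost every $y_d$, the following are equivalent:
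\begin{itemize}
\item[(i)] $s_iy_d\in F_i(U_i)$ for all $i$;
\item[(ii)] some input sequences that converge in the sets $U_i$ achieve \eqref{eq:goal};
\item[(iii)] the protocol \eqref{eq:u}--\eqref{eq:z} achieves \eqref{eq:goal}, with inputs that converge in the sets $U_i$.
\end{itemize}
\end{corollary}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by \eqref{eq:iss}. By Sard's theorem \cite{sard}, a $C^\infty$ map into $\mathbb R^p$ sends the points where its Jacobian has rank below $p$ to a null set. So for almost every $y_d$, (i) implies Assumption~\ref{a:reg}, and Theorem~\ref{thm:main} gives (iii).
\end{proof}

\section{Attacks without a Prescribed Delivery Rate}

In this section $\nu=0$. Call an attack \emph{persistently delivering} if every channel is delivered infinitely often. Every such attack satisfies Assumption~\ref{a:dos} for suitable frames. It is therefore natural to ask whether one protocol can handle them all. We show that, under Assumptions~\ref{a:graph}--\ref{a:reg}, no deterministic protocol can.

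A \emph{deterministic protocol} consists of one rule per agent. Rule $i$ computes $u_i(k)$ from $k$ and the data $(H_i(t),\bar\xi_i(t))$, $t\le k$. The rules may differ and may use unlimited memory, but they do not depend on the graph or the plants. The proof below is in the spirit of the locking arguments of inductive inference \cite{blum}.

\begin{theorem}\label{thm:imp}
Let $N=2$, $p=q=1$, $s_1=s_2=1$ and $y_d=0$. Let $U_1=U_2=U$ be any nonempty open subset of $\mathbb R$. For every deterministic protocol there are a graph and smooth memoryless agents $y_i(k+1)=F_i(u_i(k))$ satisfying Assumptions~\ref{a:graph}--\ref{a:reg}, and a persistently delivering attack, for which \eqref{eq:goal} fails.
\end{theorem}

\begin{proof}
Suppose that some protocol always succeeds. For a bounded open interval $\mathcal I$, let $\beta_{\mathcal I}$ be the function $\exp(1-1/(1-s^2))$, $|s|<1$, transported affinely to $\mathcal I$ and extended by zero. It is smooth and Lipschitz, and it takes each value in $(0,1)$ at a point where its derivative is nonzero.

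Consider the inputs that rule $2$ produces when it is always jammed. Of any two disjoint intervals, they lie outside at least one infinitely often. So we can fix a bounded open interval $\mathcal I$, with closure in $U$, outside which they lie infinitely often. Put
\[
Q=12-10\beta_{\mathcal I}\ge2.
\]
For a set $\mathcal S$ of positive integers, let $u_i^{\mathcal S}$ be the inputs of rule $i$ when it receives $(-1)^iQ(u_i(t-1))$ at each $t\in\mathcal S$ and is jammed otherwise. By causality, $u_i^{\mathcal S}(k)$ depends only on $\mathcal S\cap[1,k]$. Say that a finite set $\mathcal S$ \emph{parks} agent $i$ if $u_i^{\mathcal S}(k)\notin\mathcal I$ for infinitely many $k$. The empty set parks agent $2$.

\emph{Claim.} Let $i\in\{1,2\}$, let $\mathcal S$ be finite, and let $\mathcal T$ be an infinite set of positive times later than all elements of $\mathcal S$. Then $\mathcal S\cup\mathcal S'$ parks agent $i$ for some finite nonempty $\mathcal S'\subset\mathcal T$.

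Suppose not. Add any element of $\mathcal T$ to $\mathcal S$. The new set does not park agent $i$, so its inputs eventually stay in $\mathcal I$. We may therefore add a later $t\in\mathcal T$ for which the input at time $t-1$ lies in $\mathcal I$. Repeating this gives an infinite set $\mathcal S_\infty$. By causality, all but finitely many of the points $u_i^{\mathcal S_\infty}(t-1)$, $t\in\mathcal S_\infty$, lie in $\mathcal I$.

Choose a bounded open interval $\mathcal I'\subset U\setminus\mathcal I$ containing none of these points. The function $\tilde Q=Q-24\beta_{\mathcal I'}$ agrees with $Q$ at all of them, and has a regular zero in $\mathcal I'$. Take the graph $g_1=g_2=1$, $a_{12}=a_{21}=0$, so that $\xi_i=-y_i$. Let $F_i=-(-1)^i\tilde Q$, and deliver channel $i$ exactly on $\mathcal S_\infty$. Give the other agent the map $4-5\beta_{\mathcal I}$ and never jam it. All assumptions hold. By induction on time, agent $i$ applies $u_i^{\mathcal S_\infty}$. Hence $|y_i(t)|\ge2$ for all $t\in\mathcal S_\infty$, contrary to success. This proves the claim.

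We now build delivery sets $\mathcal S_1,\mathcal S_2$ such that
\begin{equation}\label{eq:park}
u_{3-i}^{\mathcal S_{3-i}}(t-1)\notin\mathcal I\quad\text{for all }t\in\mathcal S_i,\ i=1,2.
\end{equation}
Start with both sets empty and $j=2$. At each stage the sets are finite and $\mathcal S_j$ parks agent $j$. Let $\mathcal T$ be the infinite set of positive times $t$, later than all of $\mathcal S_1\cup\mathcal S_2$, with $u_j^{\mathcal S_j}(t-1)\notin\mathcal I$. Use the claim to enlarge $\mathcal S_{3-j}$ by elements of $\mathcal T$ so that it parks agent $3-j$. Then replace $j$ by $3-j$. By causality, \eqref{eq:park} is preserved at each stage and in the limit, where both sets are infinite.

Finally take $a_{12}=a_{21}=g_1=g_2=1$ and $F_1=-F_2=4-5\beta_{\mathcal I}$. Assumptions~\ref{a:graph}--\ref{a:reg} hold, and $\xi_i=y_{3-i}-2y_i$. Whenever $u_{3-i}(t-1)\notin\mathcal I$, we have
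\[
\xi_i(t)=(-1)^iQ(u_i(t-1)).
\]
Deliver channel $i$ exactly on $\mathcal S_i$. By \eqref{eq:park} and induction on time, the closed-loop inputs are $u_1^{\mathcal S_1}$ and $u_2^{\mathcal S_2}$. So $|\xi_i(t)|\ge2$ for infinitely many $t$, and \eqref{eq:goal} fails by Lemma~\ref{lem:graph}. This is a contradiction.
\end{proof}

The counterexample uses agents that do not respond to their inputs on part of $U$. The obstruction disappears under the following global condition.

\begin{assumption}\label{a:dir}
$U_i=\mathbb R^q$, $F_i$ is $C^1$, and there is an unknown constant $\Psi_i\in\mathbb R^{q\times p}$ such that, for all $u$, $F_i'(u)\Psi_i$ is diagonal with diagonal entries at least one.
\end{assumption}

For scalar agents this says that $|F_i'|$ is bounded away from zero, with unknown sign. It also holds for all stable linear agents whose steady-state gain has rank $p$.

List the rational $q\times p$ matrices, with repetitions, so that the one with index $j\ge0$ has norm at most $j+1$. Select from the list by prime exponents as before, and let $B_{i,\ell}$ be the matrix of agent $i$ at level $\ell$. Then $\|B_{i,\ell}\|\le\ell$, and the analogue of (L2) holds. With $u_i(0)=0$, use
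\begin{equation}\label{eq:prot2}
\begin{gathered}
S_i(k)=1+\sum_{t\le k}\|\bar\xi_i(t)\|_1,\\
u_i(k+1)=u_i(k)+B_{i,\ell}\,\bar\xi_i(k),
\end{gathered}
\end{equation}
where the level $\ell\ge1$ is defined by $(\ell!)^2\le S_i(k)<((\ell+1)!)^2$.

\begin{theorem}\label{thm:free}
Given Assumptions~\ref{a:graph}, \ref{a:stab} and~\ref{a:dir}, with $\nu=0$, the protocol \eqref{eq:prot2} makes all inputs and outputs converge under every attack. It achieves \eqref{eq:goal} under every persistently delivering attack.
\end{theorem}

\begin{proof}
The Jacobians $G_i'$ are bounded because $F_i$ is Lipschitz. After multiplying $\Psi_i$ by a nonzero scalar, we may assume that $D_iG_i'(u)\Psi_i$ is diagonal with diagonal entries in $[\mu,1]$, where $\mu>0$. For a new parameter $\gamma\in(0,1)$, choose rational $B_i$ with $\|B_i-\gamma\Psi_i\|\le\gamma^2$. Let $L$ be a level with $B_{i,L}=B_i$ for all $i$. Constants $C$ below do not depend on $\gamma$, $L$ or the attack.

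Suppose that $K$ is the first time at which some $S_i$ reaches $((L+1)!)^2$. For $k<K$, let $\sigma(k)$ be the sum of $\|\bar\xi_i(k)\|_1$ over the agents at level $L$, and let $\sigma'(k)$ be the sum over the others. Then $\sum_{k<K}\sigma'(k)\le N(L!)^2$. Define
\begin{align*}
\eta_i(k)&=\sum_jP_{ij}G_j(u_j(k))-G_i(u_i(k)),\\
\Delta_i(k)&=G_i(u_i(k+1))-G_i(u_i(k)),\\
E(k)&=\sum_i\|\xi_i(k)/D_i-\eta_i(k)\|_1.
\end{align*}

For an agent at level $L$, let $\Theta_i$ be the average of $D_iG_i'\Psi_i$ over the segment from $u_i(k)$ to $u_i(k+1)$, and put $\hat\Delta_i=\gamma\Theta_iH_i\eta_i$. For the other agents put $\hat\Delta_i=0$. By \eqref{eq:prot2}, with $\mu'=\mu/\max_i|D_i|$,
\begin{align*}
\sum_i\|\Delta_i-\hat\Delta_i\|_1&\le C(\gamma^2\sigma+\gamma E+L\sigma'),\\
\sum_i\|\hat\Delta_i\|_1&\ge\gamma\mu'\sigma-\gamma E.
\end{align*}
Since $\gamma\Theta_iH_i$ is diagonal with entries in $[0,1]$, we also have
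\[
\|\eta_i-\hat\Delta_i\|_1=\|\eta_i\|_1-\|\hat\Delta_i\|_1.
\]
Let $\varpi^{\mathrm T}=\mathbf 1^{\mathrm T}(I-P)^{-1}$, so that $\varpi_j\ge1$ and $\sum_i\varpi_iP_{ij}=\varpi_j-1$. Put $V=\sum_i\varpi_i\|\eta_i\|_1$. From $\eta_i(k+1)=\eta_i-\Delta_i+\sum_jP_{ij}\Delta_j$ we get
\begin{align}
&V(k+1)-V(k)\le-\sum_i\|\hat\Delta_i\|_1+C\sum_i\|\Delta_i-\hat\Delta_i\|_1\notag\\
&\qquad\le-\gamma\mu'\sigma+C(\gamma^2\sigma+\gamma E+L\sigma').\label{eq:V}
\end{align}

Write $\Sigma=\sum_{k<K}\sigma(k)$. The total input variation satisfies
\[
\Omega:=\sum_i\sum_{k<K}\|u_i(k+1)-u_i(k)\|\le C\big(\gamma\Sigma+L(L!)^2\big).
\]
Take $v=u_i(k)$ in \eqref{eq:issx}, and bound $\|u_i(t)-u_i(k)\|$ by the sum of the increments between $t$ and $k$. This gives
\[
E(k)\le C\lambda^k(1+\Omega)+C\sum_i\sum_{t<k}\lambda^{k-t}\|u_i(t+1)-u_i(t)\|.
\]
Hence $\sum_{k<K}E(k)\le C(1+\Omega)$. Summing \eqref{eq:V}, with $V\ge0$ and $V(0)\le C$, yields
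\[
\gamma\mu'\Sigma\le C\gamma^2\Sigma+CL(L!)^2.
\]

Fix $\gamma$ with $C\gamma\le\mu'/2$. Then $\Sigma$ and $\Omega$ are at most $C'L(L!)^2$, where $C'$ does not depend on $L$. Also $\|\xi_i(K)\|_1\le C(1+\Omega)$, by \eqref{eq:issx} with $v=0$. So $S_i(K)\le C''L(L!)^2$ for all $i$, with $C''$ independent of $L$. By (L2) we may take $L\ge C''$. Then $S_i(K)<((L+1)!)^2$ for all $i$, a contradiction.

Thus every $S_i$ is bounded, and the input increments are summable. The inputs converge, and so do $y_i$ and $\xi_i$. Since $\bar\xi_i(k)\to0$, the limit of $\xi_{i,r}$ is zero for every channel that is delivered infinitely often. Lemma~\ref{lem:graph} completes the proof.
\end{proof}

\begin{remark}
The attack condition in Theorem~\ref{thm:free} cannot be weakened. Suppose that channel $(i,r)$ is never delivered after some time. By \eqref{eq:norm}, there are constant output offsets, not all zero, that change only $\xi_{i,r}$. Switch them on after that time, by a shift register in the hidden states. The modified agents satisfy Assumptions~\ref{a:stab} and~\ref{a:dir} and generate the same measurements. No deterministic protocol achieves \eqref{eq:goal} for both systems.
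\end{remark}

\section{Example}

We check the assumptions analytically for a family of agents; no simulation is reported. Take any digraph satisfying Assumption~\ref{a:graph}, with $m=2$, $n=4$ and $y_d=[5,5]^{\mathrm T}$ as in \cite{source}. Let $U_i$ be the open Euclidean disc of radius $6$ about the origin, and let
\[
y_i(k+1)=\tfrac12\sin y_i(k)+O_i\begin{bmatrix}u_{i,1}(k)^2-u_{i,2}(k)^2\\2u_{i,1}(k)u_{i,2}(k)\end{bmatrix}.
\]
The sine acts componentwise, and the $O_i$ are unknown orthogonal matrices. The output keeps moving under a constant input, so the generalized Lipschitz condition fails. The input Jacobian turns through every angle and vanishes at $u_i=0$, so there is no fixed control direction.

Lemma~\ref{lem:plants}(a) applies with $t^*=1$. The vector $s_iy_d-\frac12\sin(s_iy_d)$ is nonzero and has Euclidean norm below $30$. The quadratic map is complex squaring. It maps $U_i$ onto the disc of radius $36$ and is nonsingular away from zero. Since $y\mapsto y-\frac12\sin y$ is a diffeomorphism, Assumption~\ref{a:reg} holds.

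Let $\nu=0$. With $k_j=j$, the outputs converge to $[10,10]^{\mathrm T}$ on $\mathscr V_1$ and to $[-20,-20]^{\mathrm T}$ on $\mathscr V_2$, almost surely and exponentially, even if each packet is lost with probability $0.999$. With $k_j=2^j-1$, the attacker may leave only one packet per channel in each frame, at times of its choice. The delivered fraction then tends to zero, and \eqref{eq:main} still gives $\|e_i(k)\|=O(k^{-c})$ for some $c>0$.

\section{CONCLUSION}

We have shown that exponentially stable unknown MIMO agents with regular targets can reach exact asymmetric bipartite consensus from jammed, noise-free neighborhood errors alone. For this class any prescribed delivery rate is enough, and deterministic protocols cannot do without one. For unconstrained agents with a fixed decoupling direction, infinitely many deliveries per channel suffice. The protocols rely on exhaustive search, and the guaranteed exponent $1/(\Gamma L!)$ in Theorem~\ref{thm:main} is very small. Useful transient bounds and moving leaders are not treated here.

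\end{document}
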